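# RelaySAM: Parameter-Agnostic Sharpness-Aware Minimization at the Rate $T^{-1/3}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng et al. proved that LightSAM, an adaptive form of Sharpness-Aware Minimization (SAM), has average gradient norm $O(\ln T/T^{1/4})$ for every perturbation radius and learning rate, assuming smooth sample losses and affine noise variance. We improve this guarantee to $O(T^{-1/3})$, with no logarithm and under a weaker noise condition. Our algorithm, RelaySAM, still uses one sample and two gradients per iteration. The second gradient both supplies the sharpness term and carries a gradient estimate to the next iterate. The algorithm needs no problem constant, horizon, restart or large batch. Under affine variance, the rate becomes $O(T^{-1/2})$ as the additive noise vanishes. For nonnegative smooth losses, the $O(T^{-1/3})$ rate needs no noise assumption at all. We also show that the original LightSAM-I update cannot beat $T^{-1/4}$.

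## I. Introduction

SAM [2] trains a model using gradients taken at adversarially perturbed weights. It doubles the gradient cost of SGD and has two hyper-parameters, the perturbation radius $\rho$ and the learning rate $\eta$. Early convergence proofs restrict both in terms of constants that a user does not know [3], [4].

Cheng et al. [1] removed these restrictions with LightSAM, which applies AdaGrad-type scaling to the perturbation and to the descent step. Their main theorem gives
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|=O\Big(\frac{\ln T}{T^{1/4}}\Big)$$
for all $\rho$ and $\eta$. Up to the logarithm, this is the rate of SGD.

However, LightSAM evaluates each sample at two points and assumes that each sample loss is smooth. With these same resources, tuned variance reduction reaches $T^{-1/3}$ [10], [11]. This suggests a question:

*Can the second gradient of a parameter-agnostic SAM also buy the faster rate?*

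We show that it can. Our contributions are as follows.

- We propose RelaySAM, a single-loop method with two gradients per iteration and $O(d)$ memory. Under the assumptions of [1], it attains $O(T^{-1/3})$ in the same criterion, for all $\rho$, $\eta$ and $T$ (Theorem 1). The bound adapts to the noise level.
- We allow the noise to grow with the loss as well as with the gradient. This condition holds automatically for nonnegative smooth losses.
- We obtain the same improvement in the coordinate-wise setting of [1] (Theorem 2), and prove that the update of LightSAM-I has to be changed to obtain it (Theorem 3).
- The main technical step is a pathwise inequality that charges the sampling noise to the progress already made. It keeps the expected loss bounded for all time, which removes the logarithm without restarts.

## II. Related Work

### A. Sharpness-Aware Minimization

Andriushchenko and Flammarion [3] analyze unnormalized SAM, and Sun et al. [4] add an adaptive learning rate. Both need problem-dependent hyper-parameters. Oikonomou and Loizou [5] study Polyak-type step sizes for SAM. VaSSO [6] averages gradients to stabilize the perturbation direction. Our starting point is LightSAM [1].

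### B. Adaptive Optimizer

AdaGrad-Norm converges at the rate $\tilde O(T^{-1/4})$ [7], also under affine variance [8], [9]. We borrow from Wang et al. [9] the summation by parts that controls noise multiplied by a step-size decrement.

Our estimator is a form of the STORM recursion [11], which follows SPIDER [10]. Schaul et al. [12] chose an averaging window from an observed signal-to-noise ratio and let it grow by a bounded amount per step. Our momentum rule is in that spirit. Our noise condition is the expected smoothness condition of Khaled and Richtárik [13].

### C. Parameter-Agnostic Optimization

STORM+ [14] and META-STORM [15] set the parameters of STORM from observed norms, under almost-sure boundedness assumptions. Ada-STORM [16] needs only bounded variance, but uses the horizon or restarts. Marumo and Takeda [17] give a parameter-free PAGE method for finite sums and for bounded variance.

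The closest results are two recent papers. Jiang et al. [18] obtain log-free anytime rates in three oracle regimes by running three paths and validating their outputs. Like us, they use a non-monotone averaging length and a scale that grows with observed progress. Jiang [19] uses restarts, $O(\log T)$ estimators and validation. He obtains the optimal dependence on the problem constants when the initial gap is known, and loses a gap-dependent factor otherwise.

Both papers assume a noise moment that is bounded uniformly in $x$, so neither covers the setting of [1]. For affine noise, Liu et al. [20] prove $O(T^{-1/3})$, even under generalized smoothness, but they need the problem constants.

To our knowledge, Theorem 1 is the first parameter-agnostic, noise-adaptive $O(T^{-1/3})$ bound under affine variance. Even under bounded variance alone, we know of no earlier log-free anytime bound of this order for the average over a single trajectory without restarts. We do not treat the heavy tails of [19] or the non-smooth samples of [18], and we do not improve the constants of [19].

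**Table I. Rates for the gradient norm.**

| Algorithm | Noise condition | Rate | Additional requirements |
|---|---|---|---|
| LightSAM-I [1] | affine | $\ln T/T^{1/4}$ | none |
| Normalized STORM [20] | affine | $T^{-1/3}$ | known constants |
| STORM+ [14] | bounded gradients | $T^{-1/3}$ | bounded objective |
| META-STORM [15] | bounded almost surely | $\tilde O(T^{-1/3})$ | none |
| Ada-STORM [16] | bounded variance | $T^{-1/3}$ | horizon or restarts |
| Jiang et al. [18] | bounded variance | $T^{-1/3}$ | three paths, validation |
| Jiang [19], finite-variance case | bounded variance | $T^{-1/3}$ | restarts, validation |
| **RelaySAM** | affine plus loss-dependent | $T^{-1/3}$ | none |

## III. Methodology

### A. Problem Setup

We minimize $f(x)=\mathbb E_\xi f(x,\xi)$ over $\mathbb R^d$, where $\nabla f(x)=\mathbb E_\xi\nabla f(x,\xi)$ and $f^*=\inf f>-\infty$. This includes the finite sums of [1], and no bound below depends on the number of summands.

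**Notations.** The samples $\xi_1,\xi_2,\dots$ are independent copies of $\xi$. We write $\mathbb E_t$ for expectation given $\xi_1,\dots,\xi_{t-1}$. A sequence is *predictable* if its $t$-th term is determined by those samples. We set $\operatorname{Var}_t(n)=\mathbb E_t\|n-\mathbb E_tn\|^2$ and $\Delta=f(x_1)-f^*$. The letter $C$ denotes a universal constant that may change between occurrences. Unmarked sums run over $t=1,\dots,T$.

**LightSAM Optimizer.** With $s_t=\nabla f(x_t,\xi_t)$ and $u_t=\epsilon^2+\sum_{i\le t}\|s_i\|^2$, LightSAM-I performs
$$g_t=\nabla f\Big(x_t+\frac{\rho s_t}{\sqrt{u_t}},\xi_t\Big),\qquad x_{t+1}=x_t-\frac{\eta g_t}{\sqrt{\epsilon^2+\sum_{i\le t}\|g_i\|^2}}.\tag{1}$$
We call the difference $g_t-s_t$ in (1) its sharpness term.

### B. RelaySAM-I (Norm Version)

**Algorithm 1: RelaySAM-I.**

*Input:* $x_1$, $\rho\ge0$, $\eta>0$, $\epsilon>0$. Set $m_1=0$, $a_0=1$ and $u_0=v_0=r_0=\epsilon^2$.

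For $t=1,2,\dots$:

1. Set $v_t=v_{t-1}+\|m_t\|^2$, $\;p_t=v_t+256u_{t-1}$ and $b_t=v_t/p_t$.
2. Define the momentum weight by $1/a_t=\min\{1/b_t,\;1/a_{t-1}+1/2\}$.
3. Set $r_t=r_{t-1}+\sqrt{b_t}\,\|m_t\|^2$ and $\gamma_t=\eta\sqrt{b_t/r_t}$.
4. Update $x_{t+1}=x_t-\gamma_tm_t$.
5. Draw $\xi_t$. Compute $s_t=\nabla f(x_t,\xi_t)$ and $u_t=u_{t-1}+\|s_t\|^2$.
6. Perturb $w_t=x_{t+1}+a_t\rho\,s_t/\sqrt{u_t}$ and compute $g_t=\nabla f(w_t,\xi_t)$.
7. Set $\hat s_t=s_t\sqrt{p_t/(p_t+256\|s_t\|^2)}$.
8. Update $m_{t+1}=(1-a_t)m_t+a_t\hat s_t+g_t-s_t$.

To see the two roles of $g_t$, define $c_t=(g_t-\nabla f(x_{t+1},\xi_t))/a_t$. Line 8 becomes
$$m_{t+1}=(1-a_t)m_t+a_t(\hat s_t+c_t)+\big[\nabla f(x_{t+1},\xi_t)-\nabla f(x_t,\xi_t)\big].\tag{2}$$
The bracket is the STORM correction, and $c_t$ is the sharpness term. The perturbation is shortened by the factor $a_t$, but its effect enters line 8 without that factor. For quadratic sample losses, $c_t=\rho\nabla^2f(x_t,\xi_t)s_t/\sqrt{u_t}$, which is exactly the sharpness term of (1).

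**Assumption 1 ($L$-smoothness).** For all $x,y,\xi$, we have $\|\nabla f(x,\xi)-\nabla f(y,\xi)\|\le L\|x-y\|$.

**Assumption 2 (Noise growth).** There are $D_0,D_2\ge0$ and $D_1\ge1$ such that, for all $x$,
$$\mathbb E_\xi\|\nabla f(x,\xi)\|^2\le\sigma^2(x):=D_0+D_1\|\nabla f(x)\|^2+D_2(f(x)-f^*).$$

Assumption 1 is that of [1]. The affine variance assumption of [1] is the case $D_2=0$, since $D_1$ can always be increased to $1$.

**Technical Challenge.** With the usual anytime schedules $a_t\asymp t^{-2/3}$ and $\gamma_t\asymp t^{-1/3}$, the noise contributes $\sum\gamma_ta_t\asymp\ln T$ to the descent inequality. Schedules that decay faster lose the rate. We therefore let both quantities rise and fall with the observed ratio $b_t$. This creates a second difficulty, because one large sample can corrupt the estimator and then freeze it by making $b_t$ tiny. Lines 2 and 7 prevent this, at the price of a lag and a bias. Both must be controlled without any uniform bound on the noise.

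**Theorem 1.** *Let Assumptions 1 and 2 hold. For any $\rho\ge0$, $\eta>0$, $\epsilon>0$ and $T\ge1$, Algorithm 1 satisfies*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|\le\mathbb E\sqrt{\frac1T\sum_{t=1}^T\|\nabla f(x_t)\|^2}\le C\left[\Big(\frac{\Lambda^2\bar\sigma}{T}\Big)^{1/3}+\frac{D_1^{1/4}\Lambda}{\sqrt T}\right],$$
*where*
$$M=2LD_1+D_2,\qquad\Lambda=\epsilon+\frac\Delta\eta+\frac{\sigma^2(x_1)+L^2\rho^2+M^2\eta^2}{\epsilon},\qquad\bar\sigma^2=D_0+D_2\eta\Lambda.$$

**Corollary 1.** *Under the assumptions of Theorem 1 of [1], the rate is $O(D_0^{1/6}T^{-1/3}+T^{-1/2})$. If the sample losses are nonnegative, Assumption 1 alone gives the rate $O(T^{-1/3})$.*

**Corollary 2.** *Under Assumptions 1 and 2, $\nabla f(x_t)\to0$ almost surely and in mean square.*

**Remark 1.** For $\rho=0$, the proof needs only mean-squared smoothness, $\mathbb E\|\nabla f(x,\xi)-\nabla f(y,\xi)\|^2\le L^2\|x-y\|^2$. On that class, with variance at most $D_0$, every algorithm needs $\Omega(L\Delta\sqrt{D_0}/\delta^3)$ queries in the worst case to reach a small gradient norm $\delta$ [21]. So the exponent $1/3$ is optimal there.

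If also $D_0\le L\Delta$, the choice $\eta=\sqrt{\Delta/L}$, $\epsilon=\sqrt{L\Delta}$ gives $\Lambda^2\le CL\Delta$, and our leading term matches this lower bound. We do not claim a lower bound for all algorithms under the stronger Assumption 1.

**Remark 2.** The proof uses $c_t$ only through (2) and the bound
$$\|c_t\|\le L\rho\|s_t\|/\sqrt{u_t}.\tag{3}$$
Hence Theorem 1 also holds for recursion (2) with $c_t=\nabla f(x_t+\rho s_t/\sqrt{u_t},\xi_t)-s_t$. This variant keeps the full-length perturbation of LightSAM and costs a third gradient.

*Proof Sketch.* Complete proofs are in Appendix B. Define
$$W_T=\sum\gamma_t\|m_t\|^2,\qquad Z_T=\sum\gamma_t\|\nabla f(x_t)\|^2,$$
$$\theta_t=\frac{256\|s_t\|^2}{p_t+256\|s_t\|^2},\qquad\pi_t=\Big(\frac{\epsilon^2}{p_t}\Big)^{1/3},\qquad I_t=\mathbf 1\{a_t>2b_t\}.$$
Here $\theta_t$ measures the damping in line 7, and $I_t$ marks the steps at which $a_t$ lags behind $b_t$. We first record what holds on every sample path.

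**Lemma 1.** *For every $T\ge1$:*

*(a) $v_T^{3/2}\le\frac32r_T\sqrt{p_T}$. Consequently, $v_T\le2r_T^{2/3}p_T^{1/3}$ and $\gamma_T\le2\eta\pi_T/\epsilon$.*

*(b) $\sum\gamma_tv_t\theta_t\le2\eta\epsilon+3W_T$.*

*(c) $\sum v_t\theta_t\le8r_T^{2/3}p_T^{1/3}$ and $\sum\|m_t\|^2/r_t\le4/\pi_T$.*

*(d) There is a nonincreasing sequence $0<\psi_t\le2(\epsilon^2/r_t)^{1/3}$ with $\pi_t(\theta_t+I_ta_t)\le9(\psi_t-\psi_{t+1})$.*

Since $v_t\theta_t=256b_t\|\hat s_t\|^2$, part (b) bounds the accumulated noise by a constant plus a small multiple of the progress $W_T$.

Next we split the error as $m_t-\nabla f(x_t)=y_t+y'_t$. The part $y_t$ contains the noise of the STORM correction and the sampling noise at steps with $I_t=0$. The part $y'_t$ contains everything else. Exact definitions are in (7). Put $R_T=\sum\pi_t\|y'_t\|^2$.

**Lemma 2.** *Under Assumptions 1 and 2,*
$$\mathbb E\sum\gamma_t\|y_t\|^2\le\tfrac14\mathbb EW_T+3\eta\Lambda,\qquad\mathbb ER_T\le C\epsilon\Big(\Lambda+\sqrt{\Lambda\,\mathbb EZ_T/\eta}\Big).$$

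The descent inequality absorbs both errors and gives bounds that do not grow with $T$.

**Lemma 3.** *Under Assumptions 1 and 2,*
$$\mathbb E\big[f(x_{T+1})-f^*+W_T+Z_T\big]\le C\eta\Lambda,\qquad\mathbb E\sqrt{r_T}\le C\Lambda,\qquad\mathbb ER_T\le C\epsilon\Lambda.$$

Dividing $Z_T$ by the smallest step size would lose the rate. Instead, we bound $\sum\|m_t\|^2$ by Lemma 1(a) and estimate the error again with a different weight.

**Lemma 4.** *Under Assumptions 1 and 2,*
$$G_T:=\mathbb E\sqrt{v_T}+\mathbb E\sqrt{\sum\|\nabla f(x_t)\|^2}\le C\Lambda^{2/3}\big(\mathbb E\sqrt{p_T}\big)^{1/3}.$$

Finally, Assumption 2 and Lemma 3 give $\mathbb E\sqrt{p_T}\le C(\sqrt{D_1}G_T+\bar\sigma\sqrt T)$. Solving for $G_T$ proves the theorem.

### C. RelaySAM-II (Coordinate-wise Version)

RelaySAM-II runs Algorithm 1 with separate scalars $u,v,p,b,a,r,\gamma$ for each coordinate, and with norms replaced by absolute values. All coordinates share the sample and the two gradient evaluations. We use the coordinate-wise assumptions of [1].

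**Assumption 3.** For all $x,y,\xi,l$, we have $|\nabla f(x,\xi)_l-\nabla f(y,\xi)_l|\le L|x_l-y_l|$.

**Assumption 4.** For all $x,l$, we have $\mathbb E_\xi\nabla f(x,\xi)_l^2\le D_0+D_1\nabla f(x)_l^2$, where $D_1\ge1$.

**Theorem 2.** *Let Assumptions 3 and 4 hold. For any $\rho\ge0$, $\eta,\epsilon>0$ and $T\ge1$, RelaySAM-II satisfies*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|_1\le C\left[\Big(\frac{d\,\tilde\Lambda^2\sqrt{D_0}}{T}\Big)^{1/3}+\frac{D_1^{1/4}\tilde\Lambda}{\sqrt T}\right],$$
*where*
$$\tilde\Lambda=d\epsilon+\frac\Delta\eta+\frac{D_1\|\nabla f(x_1)\|^2+d(D_0+L^2\rho^2+4L^2D_1^2\eta^2)}{\epsilon}.$$

Under these assumptions, Theorems 2 and 3 of [1] give $O(\ln T/T^{1/4})$.

### D. A Lower Bound for LightSAM-I

No sharper analysis of (1) can give Theorem 1. The proof uses the standard example of a long, shallow slope.

**Theorem 3.** *Fix $L,\Delta,D_0,\eta,\epsilon>0$, $\rho\ge0$ and $T\ge1$. There is an average of two losses on $\mathbb R^2$, with initial gap $\Delta$, that satisfies Assumptions 1 and 2 with $D_1=1$ and $D_2=0$, and on which LightSAM-I has*
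$$\|\nabla f(x_t)\|=\Big(\frac{\Delta}{2\eta\sqrt{T/D_0}+1/(2L)}\Big)^{1/2}\qquad\text{for all }t\le T.$$

This is of order $T^{-1/4}$. Theorem 1 gives $O(T^{-1/3})$ uniformly over the same instances, because $\sigma^2(x_1)\le D_0+2L\Delta$.

## IV. Conclusion

The two gradients of a SAM iteration suffice for both the sharpness term and variance reduction. The resulting method improves the parameter-agnostic rate from $O(\ln T/T^{1/4})$ to $O(T^{-1/3})$ under a weaker noise condition. As in [1], the guarantee concerns stationarity of the training loss, not generalization. We have not optimized the numerical constants or tested the method experimentally.

## Appendix A. Useful Inequalities

**Lemma 5.**

*(i) If $0\le A_0\le A_1\le\cdots$ and $\varphi\ge0$ is nonincreasing, then $\sum(A_t-A_{t-1})\varphi(A_t)\le\int_{A_0}^{A_T}\varphi$. Terms with zero increment are omitted.*

*(ii) If $z,\alpha\in(0,1]$, then $1-z\le(1-z^\alpha)/\alpha$.*

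*(iii) For nonnegative sequences $A_t$ and $\mu_t$,*
$$\sum A_t(\mu_t-\mu_{t+1})\le A_1\mu_1+\sum_{t=2}^T\mu_t(A_t-A_{t-1}).$$

*Proof.* Part (i) compares each term with the integral over $[A_{t-1},A_t]$. Part (ii) is the tangent bound for the concave function $z^\alpha$ at $1$. Part (iii) is summation by parts, with the term $-A_T\mu_{T+1}$ dropped. ∎

Call a positive, bounded, predictable sequence $\omega_t$ *admissible* if
$$\frac{\omega_{t+1}}{a_{t+1}}\le\Big(1+\frac{a_t}2\Big)\frac{\omega_t}{a_t}.$$
Line 2 gives $1/a_{t+1}\le(1+a_t/2)/a_t$. Hence every positive nonincreasing predictable sequence is admissible, and so is $\eta\sqrt{a_t/r_t}$.

**Lemma 6.** *Let $Y_1$ be deterministic and $Y_{t+1}=(1-a_t)Y_t+a_tN_t$, where $N_t$ is square integrable and determined by $\xi_1,\dots,\xi_t$. For every admissible $\omega_t$,*
$$\mathbb E\sum\omega_t\|Y_t\|^2\le3\omega_1\|Y_1\|^2+3\,\mathbb E\sum\omega_t\big(\|\mathbb E_tN_t\|^2+a_t\operatorname{Var}_t(N_t)\big).$$

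*Proof.* Let $Q_t=\|\mathbb E_tN_t\|^2+a_t\operatorname{Var}_t(N_t)$. The weight $a_t\in(0,1]$ is predictable, so convexity gives
$$\mathbb E_t\|Y_{t+1}\|^2=\|(1-a_t)Y_t+a_t\mathbb E_tN_t\|^2+a_t^2\operatorname{Var}_t(N_t)\le(1-a_t)\|Y_t\|^2+a_tQ_t.$$
Apply admissibility before conditioning, and use $(1+a_t/2)(1-a_t)\le1-a_t/2$. Then
$$\mathbb E\frac{\omega_{t+1}\|Y_{t+1}\|^2}{a_{t+1}}\le\mathbb E\Big[\frac{\omega_t\|Y_t\|^2}{a_t}-\frac12\omega_t\|Y_t\|^2+\frac32\omega_tQ_t\Big].$$
Sum over $t$ and use $1/a_1\le3/2$. ∎

## Appendix B. Proof of Theorem 1

The sequences $m_t,v_t,p_t,b_t,a_t,r_t,\gamma_t,I_t$ and $x_{t+1}$ are predictable. The sequences $r_t,v_t,p_t$ are nondecreasing, and
$$\epsilon^2\le r_t\le v_t\le p_t,\qquad b_t\le a_t\le1,\qquad1/a_t\le1+t/2.$$
Lines 3 and 4 give $\|x_{t+1}-x_t\|\le\eta$, so the iterates up to any fixed time lie in a deterministic ball. By Assumptions 1 and 2, the vectors $s_t,g_t,m_t$ are then square integrable. Thus all finite-horizon expectations below are finite. We write $\sigma_t^2=\sigma^2(x_t)$.

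Line 7 and the inequality $p_{t+1}\ge p_t+256\|s_t\|^2$ give
$$\hat s_t=\sqrt{1-\theta_t}\,s_t,\qquad b_t\|\hat s_t\|^2=\frac{v_t\theta_t}{256},\qquad\theta_t\le1-\frac{p_t}{p_{t+1}}.\tag{4}$$
Also, $\gamma_t\|m_t\|^2=\eta(r_t-r_{t-1})/\sqrt{r_t}\ge\eta(\sqrt{r_t}-\sqrt{r_{t-1}})$ and $\gamma_t^2\le\eta^2/r_t$. With Lemma 5(i), this gives
$$\sqrt{r_T}\le\epsilon+\frac{W_T}\eta,\qquad\sum\gamma_t^3\|m_t\|^2\le\eta^2\sum\frac{\gamma_t\|m_t\|^2}{r_t}\le\frac{2\eta^3}\epsilon.\tag{5}$$

### Proof of Lemma 1

(a) By convexity,
$$v_t^{3/2}-v_{t-1}^{3/2}\le\tfrac32\sqrt{v_t}\,\|m_t\|^2=\tfrac32\sqrt{p_t}\,(r_t-r_{t-1}).\tag{6}$$
Sum this, using $p_t\le p_T$ and $v_0^{3/2}\le r_0\sqrt{p_T}$. The two bounds on $v_T$ follow. Then
$$\gamma_T^2=\frac{\eta^2v_T}{p_Tr_T}\le2\eta^2r_T^{-1/3}p_T^{-2/3}\le\frac{2\eta^2\pi_T^2}{\epsilon^2}.$$

(b) Let $\mu_t=(r_tp_t)^{-1/2}$, so that $\gamma_t=\eta\mu_t\sqrt{v_t}$. By (4),
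$$\theta_t\le1-(\mu_{t+1}/\mu_t)^2\le2(1-\mu_{t+1}/\mu_t).$$
Since $m_1=0$, we have $v_1^{3/2}\mu_1\le\epsilon$. Lemma 5(iii) and (6) now give
$$\sum\gamma_tv_t\theta_t\le2\eta\sum v_t^{3/2}(\mu_t-\mu_{t+1})\le2\eta\epsilon+3\eta\sum\mu_t\sqrt{v_t}\|m_t\|^2=2\eta\epsilon+3W_T.$$

(c) By (4) and Lemma 5(ii), $p_t^{1/3}\theta_t\le3(p_{t+1}^{1/3}-p_t^{1/3})$. Use this for $t<T$, and use $\theta_T\le1$, to get $\sum p_t^{1/3}\theta_t\le4p_T^{1/3}$. Together with (a), this proves the first claim.

For the second claim, (a) gives $1/r_t\le\varphi(v_t)$ for $t\le T$, where $\varphi(v)=\min\{\epsilon^{-2},\frac32\sqrt{p_T}\,v^{-3/2}\}$. Apply Lemma 5(i) and split the integral at $v_*=\epsilon^{4/3}p_T^{1/3}$:
$$\sum\frac{\|m_t\|^2}{r_t}\le\int_0^\infty\varphi\le\frac{v_*}{\epsilon^2}+3\sqrt{\frac{p_T}{v_*}}=\frac4{\pi_T}.$$

(d) Let $q_t=v_t/a_t$, so that $r_t\le q_t\le p_t$. Line 2 gives
$$q_{t+1}=\min\{p_{t+1},\,v_{t+1}(1/a_t+1/2)\}\ge\min\{p_t,\,(1+a_t/2)q_t\}\ge q_t.$$
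If $I_t=1$, then $p_t>2q_t$, and therefore $q_{t+1}\ge(1+a_t/2)q_t$. In all cases, then, $I_ta_t\le3(1-q_t/q_{t+1})$.

Put $\pi'_t=(\epsilon^2/q_t)^{1/3}\ge\pi_t$. Lemma 5(ii) yields
$$\pi_tI_ta_t\le9(\pi'_t-\pi'_{t+1}),\qquad\pi_t\theta_t\le3(\pi_t-\pi_{t+1}).$$
Take $\psi_t=\pi_t+\pi'_t$. ∎

### Proof of Lemma 2

Let $e_t=m_t-\nabla f(x_t)$ and
$$z_t=\nabla f(x_{t+1},\xi_t)-s_t-\nabla f(x_{t+1})+\nabla f(x_t).$$
Since $x_{t+1}$ is predictable, $\mathbb E_tz_t=0$ and $\mathbb E_t\|z_t\|^2\le L^2\gamma_t^2\|m_t\|^2$. By (2),
$$e_{t+1}=(1-a_t)e_t+a_t(\hat s_t-\nabla f(x_t)+c_t)+z_t.$$
Hence $e_t=y_t+y'_t$, where $y_1=0$, $y'_1=-\nabla f(x_1)$, and
$$\begin{aligned}
y_{t+1}&=(1-a_t)y_t+a_tn_t,&n_t&=(1-I_t)(\hat s_t-\mathbb E_t\hat s_t)+z_t/a_t,\\
y'_{t+1}&=(1-a_t)y'_t+a_tn'_t,&n'_t&=I_t(\hat s_t-\mathbb E_t\hat s_t)+\mathbb E_t(\hat s_t-s_t)+c_t.
\end{aligned}\tag{7}$$

**The part $y_t$.** We have $\mathbb E_tn_t=0$, and $a_t\le2b_t$ whenever $I_t=0$. So (4) gives
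$$a_t\operatorname{Var}_t(n_t)\le\mathbb E_th_t,\qquad h_t:=\frac{(1-I_t)v_t\theta_t}{64}+2L^2\eta^2\,\frac{b_t}{a_t}\,\frac{\|m_t\|^2}{r_t}.\tag{8}$$
Take the admissible weight $\omega_t=\eta\sqrt{a_t/r_t}=\gamma_t\sqrt{a_t/b_t}\ge\gamma_t$. Then
$$\omega_th_t\le\frac{\sqrt2}{64}\gamma_tv_t\theta_t+2L^2\eta^2\frac{\gamma_t\|m_t\|^2}{r_t}.$$
Lemma 6, Lemma 1(b) and (5) yield
$$\mathbb E\sum\gamma_t\|y_t\|^2\le\frac{3\sqrt2}{64}(2\eta\epsilon+3\mathbb EW_T)+\frac{12L^2\eta^3}\epsilon\le\frac14\mathbb EW_T+3\eta\Lambda,$$
where we used $M\ge2L$.

**The part $y'_t$.** By the Cauchy–Schwarz inequality and $(1-\sqrt{1-\theta_t})^2\le\theta_t$,
$$\|\mathbb E_t(\hat s_t-s_t)\|^2\le\sigma_t^2\,\mathbb E_t\theta_t.$$
Moreover, $\operatorname{Var}_t(\hat s_t)\le\sigma_t^2$ and $\|\mathbb E_tc_t\|^2+a_t\operatorname{Var}_t(c_t)\le\mathbb E_t\|c_t\|^2$. Therefore
$$\|\mathbb E_tn'_t\|^2+a_t\operatorname{Var}_t(n'_t)\le2\,\mathbb E_t\big[\sigma_t^2(\theta_t+I_ta_t)+\|c_t\|^2\big].$$
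Assumption 1 gives (3). By (3), $p_t\ge u_{t-1}$ and Lemma 5(ii),
$$\sum\pi_t\|c_t\|^2\le L^2\rho^2\sum\Big(\frac{\epsilon^2}{u_{t-1}}\Big)^{1/3}\Big(1-\frac{u_{t-1}}{u_t}\Big)\le3L^2\rho^2.$$
Apply Lemma 6 with $\omega_t=\pi_t\le1$, and then Lemma 1(d):
$$\mathbb ER_T\le3\sigma_1^2+18L^2\rho^2+54\,\mathbb E\sum\sigma_t^2(\psi_t-\psi_{t+1}).\tag{9}$$

It remains to bound the last sum. The $L$-smoothness of $f$ controls the increments of both $\|\nabla f\|^2$ and $f$, and gives
$$\sigma_{t+1}^2-\sigma_t^2\le M\gamma_t\|m_t\|\Big(\|\nabla f(x_t)\|+\frac L2\gamma_t\|m_t\|\Big).$$
By Lemma 1(d) and Lemma 5(i),
$$\sum\psi_t^2\gamma_t\|m_t\|^2\le4\eta\epsilon^{4/3}\sum\frac{r_t-r_{t-1}}{r_t^{7/6}}\le24\eta\epsilon.$$
Now use Lemma 5(iii), the bounds $\psi_{t+1}\le\psi_t\le2$, the Cauchy–Schwarz inequality and (5):
$$\begin{aligned}
\sum\sigma_t^2(\psi_t-\psi_{t+1})&\le2\sigma_1^2+M\sum\psi_t\gamma_t\|m_t\|\Big(\|\nabla f(x_t)\|+\frac L2\gamma_t\|m_t\|\Big)\\
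&\le2\sigma_1^2+M\sqrt{24\eta\epsilon}\,\Big(\sqrt{Z_T}+\frac L2\sqrt{2\eta^3/\epsilon}\Big)\\
&\le2\sigma_1^2+2M^2\eta^2+5M\sqrt{\eta\epsilon Z_T}.
\end{aligned}$$
Substitute this into (9). Jensen's inequality and $M\eta\le\sqrt{\epsilon\Lambda}$ give
$$\mathbb ER_T\le111\,\epsilon\Lambda+270\,\epsilon\sqrt{\Lambda\,\mathbb EZ_T/\eta}.\qquad∎$$

### Proof of Lemma 3

Smoothness of $f$ gives
$$f(x_{t+1})\le f(x_t)-\frac{\gamma_t}2\big(\|\nabla f(x_t)\|^2+\|m_t\|^2-\|e_t\|^2\big)+\frac L2\gamma_t^2\|m_t\|^2.$$
Sum over $t$. We use $L\gamma_t^2\le\gamma_t/4+L^2\gamma_t^3$ with (5), and $\|e_t\|^2\le2\|y_t\|^2+2\|y'_t\|^2$ with Lemma 1(a). This yields
$$2(f(x_{T+1})-f^*)+Z_T+\frac34W_T\le2\Delta+\frac{2L^2\eta^3}\epsilon+2\sum\gamma_t\|y_t\|^2+\frac{4\eta}\epsilon R_T.$$
Take expectations and apply Lemma 2:
$$2\,\mathbb E[f(x_{T+1})-f^*]+\mathbb EZ_T+\frac14\mathbb EW_T\le C\eta\Lambda+C\sqrt{\eta\Lambda\,\mathbb EZ_T}\le C\eta\Lambda+\frac12\mathbb EZ_T.$$
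This proves the first bound. The other two follow from (5) and Lemma 2. ∎

### Proof of Lemma 4

Define the predictable nondecreasing sequence
$$H_t=p_t^{1/3}\big(r_t^{2/3}+2\Lambda^{4/3}\big).$$
We have $8L^2\eta^2\le2\epsilon\Lambda$ and $\epsilon\le\Lambda$. So (8) and Lemma 1(c) give, for every $t$,
$$\sum_{i=1}^th_i\le\tfrac18r_t^{2/3}p_t^{1/3}+8L^2\eta^2\epsilon^{-2/3}p_t^{1/3}\le H_t.$$
Apply Lemma 6 to $y_t$ with $\omega_t=H_t^{-1/2}$. Then apply Lemma 5(i) to the partial sums of $h_t$:
$$\mathbb E\frac{\sum\|y_t\|^2}{\sqrt{H_T}}\le3\,\mathbb E\sum\frac{h_t}{\sqrt{H_t}}\le6\,\mathbb E\sqrt{H_T}.$$
The Cauchy–Schwarz inequality now gives $\mathbb E\sqrt{\sum\|y_t\|^2}\le\sqrt6\,\mathbb E\sqrt{H_T}$. In addition, $\sum\|m_t\|^2\le v_T\le2H_T$ by Lemma 1(a).

Write $P=\mathbb E\sqrt{p_T}$. By Hölder's inequality and Lemma 3,
$$\mathbb E\sqrt{H_T}\le\big[(\mathbb E\sqrt{r_T})^{2/3}+\sqrt2\,\Lambda^{2/3}\big]P^{1/3}\le C\Lambda^{2/3}P^{1/3}.$$
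Since $\sum\|y'_t\|^2\le R_T/\pi_T$, we also have
$$\mathbb E\sqrt{\sum\|y'_t\|^2}\le\epsilon^{-1/3}\sqrt{\mathbb ER_T\;\mathbb Ep_T^{1/3}}\le C\epsilon^{1/6}\Lambda^{1/2}P^{1/3}\le C\Lambda^{2/3}P^{1/3}.$$
The lemma follows from $\nabla f(x_t)=m_t-y_t-y'_t$ and the triangle inequality in $\ell_2$. ∎

### Completion of the proof of Theorem 1

Let $S_t=\epsilon^2+\sum_{i\le t}\sigma_i^2$, which is predictable. Assumption 2 and Lemma 5(i) give
$$\mathbb E\frac{u_T}{\sqrt{S_T}}\le\epsilon+\mathbb E\sum\frac{\|s_t\|^2}{\sqrt{S_t}}\le\epsilon+\mathbb E\sum\frac{\sigma_t^2}{\sqrt{S_t}}\le2\,\mathbb E\sqrt{S_T}.$$
Hence $\mathbb E\sqrt{u_T}\le\sqrt2\,\mathbb E\sqrt{S_T}$ by the Cauchy–Schwarz inequality.

By Lemma 3 and $\Delta\le\eta\Lambda$, we have $\mathbb E[f(x_t)-f^*]\le C\eta\Lambda$ for every $t$. Subadditivity of the square root and Jensen's inequality then give
$$\mathbb E\sqrt{S_T}\le\epsilon+\sqrt{D_1}\,G_T+C\bar\sigma\sqrt T.$$
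Since $\sqrt{p_T}\le\sqrt{v_T}+16\sqrt{u_T}$, $\epsilon\le G_T$ and $D_1\ge1$, it follows that
$$\mathbb E\sqrt{p_T}\le C\big(\sqrt{D_1}\,G_T+\bar\sigma\sqrt T\big).$$
By Lemma 4, $G_T^3\le C\Lambda^2(\sqrt{D_1}\,G_T+\bar\sigma\sqrt T)$. Considering which of the two terms is larger, we obtain
$$G_T\le C\big[D_1^{1/4}\Lambda+(\Lambda^2\bar\sigma)^{1/3}T^{1/6}\big].$$
Dividing by $\sqrt T$ proves the second inequality of the theorem. The first is the Cauchy–Schwarz inequality. ∎

### Proof of Corollary 1

For the first claim, set $D_2=0$. For the second, a nonnegative $L$-smooth loss satisfies $\|\nabla f(x,\xi)\|^2\le2Lf(x,\xi)$. So Assumption 2 holds with $D_0=2Lf^*$, $D_1=1$ and $D_2=2L$. ∎

### Proof of Corollary 2

By Lemma 3 and monotone convergence, $W_\infty$ and $Z_\infty$ are integrable. Smoothness and $\gamma_t\le\eta/\epsilon$ give
$$\sum_{t\ge1}\Big|\|\nabla f(x_{t+1})\|^2-\|\nabla f(x_t)\|^2\Big|\le L(W_\infty+Z_\infty)+\frac{L^2\eta}{\epsilon}W_\infty.$$
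Thus $\|\nabla f(x_t)\|^2$ converges almost surely and is dominated by an integrable variable. Its Cesàro means have the same limit, which is zero by Theorem 1 and Fatou's lemma. Dominated convergence gives the mean-square statement. ∎

## Appendix C. Proof of Theorems 2 and 3

### Proof of Theorem 2

Assumption 3 forces $\nabla f(x,\xi)_l$ to depend on $x$ only through its $l$-th coordinate. Up to a term independent of $x$, each sample loss is therefore a sum of $d$ one-dimensional losses. Their expectations are bounded below, and their initial gaps sum to $\Delta$.

Coordinate $l$ of RelaySAM-II is exactly Algorithm 1 on the $l$-th of these problems. That problem satisfies Assumptions 1 and 2 with $D_2=0$. Let $\Lambda_l$ be its constant in Theorem 1. Then $\sum_l\Lambda_l=\tilde\Lambda$, and Hölder's inequality gives $\sum_l\Lambda_l^{2/3}\le d^{1/3}\tilde\Lambda^{2/3}$. Summing the $d$ bounds proves the theorem. ∎

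### Proof of Theorem 3

Let $\kappa$ be the claimed gradient norm and set $\ell=2\eta\kappa\sqrt{T/D_0}$. Define $\phi:\mathbb R\to[0,\infty)$ by
$$\phi'(z)=\min\{0,\;-\kappa+L\max\{z-\ell,0\}\},\qquad\phi(\ell+\kappa/L)=0.$$
Then $\phi$ is $L$-smooth and $\phi(0)=\kappa\ell+\kappa^2/(2L)=\Delta$.

Let $\xi$ be uniform on $\{-1,1\}$, start at the origin, and take
$$f(x,\xi)=\phi(x^{(1)})+\xi\sqrt{D_0}\,x^{(2)}.$$
Then $f(x)=\phi(x^{(1)})$ and $\|\nabla f(x,\xi)\|^2=D_0+\|\nabla f(x)\|^2$, so both assumptions hold.

At every point, the stochastic gradient has squared norm at least $D_0$, and its first coordinate lies in $[-\kappa,0]$. Whatever the perturbation, step $i$ of (1) therefore moves the first coordinate by at most $\eta\kappa/\sqrt{iD_0}$. Hence $x_t^{(1)}\le2\eta\kappa\sqrt{T/D_0}=\ell$ for all $t\le T$. On this region $\|\nabla f\|=\kappa$. ∎
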